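# Fisher information for high-dimensional logistic, Galambos and Hüsler–Reiss distributions: the cost of losing the occurrence times

Claude

*Autonomous unpublished manuscript*

## Abstract

A max-stable model may be fitted to componentwise maxima alone, by the full likelihood, or to the maxima together with their occurrence times. We compare the two Fisher informations as the dimension $m$ tends to infinity, for three classical exchangeable models with unit Fréchet margins and a fixed dependence parameter $\sigma$. With occurrence times, the information is of order $m$ in each model. Without them, the models behave very differently. In the logistic model the relative efficiency of the full likelihood tends to one. In the Galambos model with exponent $1/\sigma$ there is a phase transition: the efficiency is of exact order $1$, $1/\log\log m$ or $(\log m)^{1-\sigma}$ according as $\sigma<1$, $\sigma=1$ or $\sigma>1$. In the Hüsler–Reiss model it is $\exp\{-\Theta(\sqrt{\log m})\}$ for every $\sigma$. The efficiency also tends to zero for the nugget of a Brown–Resnick process observed at random sites of a cube, when the rest of the variogram is known, nondegenerate and sufficiently regular. The transition is governed by the Müntz–Szász condition for the Poisson points of the spectral representation.

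## 1 Introduction

Extreme value data usually consist of few replicates of many variables. A parsimonious model is fitted in the hope that the number of variables will make up for the shortness of the record. Whether it does depends on how the Fisher information grows with the dimension.

Bienvenüe and Robert [1] gave a common expression for three likelihoods of a max-stable model with an absolutely continuous spectral vector. The full likelihood uses the componentwise maxima alone and is a sum over all partitions of the components. The likelihood of Stephenson and Tawn [24] also uses the partition that records which maxima occurred together. The third likelihood uses censored exceedances (see also [26]). The asymptotic theory of [1], like that of [7], keeps the dimension fixed.

Occurrence times are often unavailable, and they can cause bias when blocks are short [25]. Much effort has therefore gone into computing the full likelihood, by direct summation [3], by Markov chain Monte Carlo [8] or by a stochastic EM algorithm [15]. It is natural to ask how much information this likelihood retains in high dimensions.

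The available evidence comes mainly from the logistic model, whose Fisher information was computed in [22]. The efficiency of the full likelihood relative to that of Stephenson and Tawn was evaluated for the bivariate logistic model in [24] and [14]. Simulations in [13] suggest that, with $n$ replicates and known margins, the mean squared error behaves like $1/(nm)$ for Archimedean copulas, which include the logistic one. Fixed-domain asymptotics for Brown–Resnick fields are studied in [5], for pairwise and triplewise likelihoods. We know of no earlier determination of the order of this efficiency as $m\to\infty$.

In this paper we show that the logistic model is a misleading guide. In that model the occurrence times carry an asymptotically negligible share of the information. In the exchangeable Hüsler–Reiss model they carry asymptotically all of it. The Galambos model passes from a bounded to an unbounded loss at a critical parameter value, and we find the exact order of its information for every value. The unbounded loss persists for the nugget of Brown–Resnick processes, under the conditions of Section 2.2. This contrasts with the Gaussian model studied in [4], where the nugget is estimated at the rate $\sqrt m$.

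The proofs use the fact that the components are independent given the latent Poisson points (see [19] for the general exchangeable case). Information is lost when a change of the parameter can be imitated by moving these points. Vanishing information and slow rates are known for scale parameters in semiparametric mixtures [12], [16]. Here the model has a single parameter, and the role of the mixing distribution is played by a Poisson process whose spacing decides the outcome. We use the hazard representation of scores [9], [20], integration by parts in latent variables in the spirit of [11], and the Blaschke product method of Müntz–Szász theory [21], [2].

Section 2 describes the likelihoods and the models. Section 3 states the results and Section 4 discusses them. All proofs are in the appendix.

## 2 Extreme value models with independent spectral noise

### 2.1 Likelihoods

Let $\Gamma_1<\Gamma_2<\cdots$ be a unit rate Poisson process on $(0,\infty)$. Let $\mathbf U_k$ be independent copies of a positive, absolutely continuous vector $\mathbf U\in\mathbb R^m$ with $\mathbb EU_j=1$. Then $\mathbf Z=\max_k\mathbf U_k/\Gamma_k$ has distribution function $e^{-V}$, where $V(\mathbf z)=\mathbb E\max_jU_j/z_j$.

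Let $\mathbf R$ be the partition of $\{1,\dots,m\}$ that groups the components whose maxima are attained at the same $k$. With $\mu(B;\mathbf z)=-\partial^{|B|}V(\mathbf z)/\partial\mathbf z_B$, the density of $(\mathbf Z,\mathbf R)$ is ([24], [1])

$$
e^{-V(\mathbf z)}\prod_{B\in\pi}\mu(B;\mathbf z).\tag{2.1}
$$

Its sum over the partitions $\pi$ is the density of $\mathbf Z$.

For a scalar parameter $\sigma$, we denote by $I_m$ the Fisher information of $\mathbf Z$ and by $I_m^R$ that of $(\mathbf Z,\mathbf R)$. The relative efficiency of the full likelihood is $I_m/I_m^R\le1$. For a threshold vector $\mathbf u$, we denote by $J(\mathbf u)$ the Fisher information of the censored Poisson process $\{(\mathbf U_k/\Gamma_k)\vee\mathbf u:\mathbf U_k/\Gamma_k\not\le\mathbf u\}$.

### 2.2 Models and assumptions

Let $\xi_1,\xi_2,\dots$ be independent copies of a variable $\xi$, let $c_\sigma=\log\mathbb Ee^{\sigma\xi}$, and put

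$$
U_j=\exp\{\sigma\xi_j-c_\sigma+W(s_j)-\tfrac12\operatorname{Var}W(s_j)\}.
$$

Here $W$ is a continuous centred Gaussian process on $[0,1]^d$ with known covariance. The sites $s_j$ are drawn independently from an arbitrary distribution $\nu$ on $[0,1]^d$. The noise, the process and the sites are independent. The sites are observed, so the informations are averaged over them.

We consider three laws for $\xi$, where $E$ is a standard exponential variable.

- (Lo) $\xi=-\log E$ and $0<\sigma<1$. For $W=0$ this is the logistic model, with $V(\mathbf z)=(\sum_jz_j^{-1/\sigma})^\sigma$.
- (Ga) $\xi=\log E$ and $\sigma>0$. For $W=0$ this is the Galambos model, with $V(\mathbf z)=\sum_{B\ne\varnothing}(-1)^{|B|+1}(\sum_{j\in B}z_j^{1/\sigma})^{-\sigma}$.
- (HR) $\xi$ is standard normal and $\sigma>0$. For $W=0$ this is the exchangeable Hüsler–Reiss model. When $W$ has stationary increments, it is a Brown–Resnick process [17] with nugget variance $\sigma^2$.

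In the spatial case we use two conditions.

- $C1$: $\operatorname{Var}\int W\,d\varrho>0$ for every nonzero finite signed measure $\varrho$ on $[0,1]^d$ of total mass zero.
- $C2$: $\operatorname{Var}(W(s)-W(t))\le C|s-t|^{d/2}$ for all $s,t$.

In the plane, both hold for power variograms with exponent in $[1,2)$ and for Matérn covariances with smoothness at least $1/2$. In these examples $C1$ follows from the positivity of the spectral density.

Throughout, $\sigma$ is fixed and $m\to\infty$. Positive constants $c,C$ may depend on the model and on $\sigma$ but not on $m$, and $a\asymp b$ means $cb\le a\le Cb$ for large $m$.

## 3 Fisher information in high dimensions

### 3.1 Maxima with occurrence times and censored exceedances

**Proposition 1.** *Assume that $W=0$ or that $C2$ holds. In each of the three models, $I_m^R\asymp m$ and $J(1,\dots,1)\ge cm$ for large $m$.*

### 3.2 Maxima alone

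Our main result concerns the exchangeable models. Put

$$
K_m=\sum_{1\le k\le\log m}k^{-1/\sigma}.
$$

**Theorem 2.** *Assume that $W=0$.*

*(i) In the logistic model, $I_m\sim I_m^R\sim\pi^2m/(6\sigma^2)$.*

*(ii) In the Galambos model, $I_m\asymp mK_m^{-\sigma}$. Hence*

$$
\frac{I_m}{I_m^R}\asymp
\begin{cases}
1,&\sigma<1,\\
1/\log\log m,&\sigma=1,\\
(\log m)^{1-\sigma},&\sigma>1.
\end{cases}
$$

*(iii) In the Hüsler–Reiss model, for every $\sigma>0$ and all large $m$,*

$$
c\,e^{-\sigma\sqrt{\log m}}\le\frac{I_m}{I_m^R}\le C\,e^{-c\sqrt{\log m}}.
$$

The loss does not depend on exchangeability.

**Theorem 3.** *Consider (HR) with $\sigma>0$ or (Ga) with $\sigma\ge1$, and assume $C1$. Then $I_m=o(m)$. If $C2$ also holds, then $I_m/I_m^R\to0$.*

**Corollary 4.** *Assume that $W=0$ or that $C1$ holds. Let $\Theta$ be a compact interval of positive length, contained in $(0,\infty)$ for (HR) or in $[1,\infty)$ for (Ga). For any $n=n_m\ge1$ and any estimators $\hat\sigma_m$ based on the sites and on $n$ independent replicates of $\mathbf Z$ at these sites,*

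$$
nm\,\sup_{\sigma\in\Theta}\mathbb E_\sigma(\hat\sigma_m-\sigma)^2\to\infty.
$$

## 4 Conclusion and discussion

The formula in Theorem 2(ii) can be understood informally as follows. Given the Poisson points, the components are, after a power transformation, a sample from the distribution function $\prod_k(1-e^{-\lambda_kv})$, where $\lambda_k=\Gamma_k^{1/\sigma}$. By the Müntz–Szász theorem, the exponentials $e^{-\lambda_kv}$ are complete exactly when $\sum_k1/\lambda_k=\infty$, that is, when $\sigma\ge1$. A sample of size $m$ resolves about $\log m$ of them. A change of $\sigma$ can then be hidden unless $\lambda_1K_m$ is bounded, an event whose probability is of order $K_m^{-\sigma}$.

The results also bear on computation. The quantity $1-I_m/I_m^R$ is the fraction of missing information, which is the large-sample local rate of the EM algorithm [6] that treats the partition as missing. It tends to zero in the logistic model, the main test case of [15], and to one in the Hüsler–Reiss model.

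The losses in Theorem 2 grow slowly, and we have not evaluated their constants in moderate dimensions. The sharp constant in the exponent of Theorem 2(iii) and the rate in Theorem 3 remain open.

## 5 Appendix

We write $\ell=\log m$ and $K=K_m$. A dot denotes differentiation in $\sigma$, $\gamma_E$ is Euler's constant, and $\Phi$ is the standard normal distribution function.

### 5.1 Score functions

Put $X_j=\log Z_j$, $\omega=(\Gamma_k,W_k)_{k\ge1}$ and

$$
\tau_k(s)=\log\Gamma_k-W_k(s)+\tfrac12\operatorname{Var}W(s).
$$

For each $s$, the points $e^{\tau_k(s)}$ form a unit rate Poisson process. Let $H$ be the distribution function of $\sigma\xi-c_\sigma$, and let $\rho=H'/H$. Then $\rho(y)=\sigma^{-1}\rho_0((y+c_\sigma)/\sigma)$, where $\rho_0(u)$ equals $e^{-u}$, $q(e^u)$ and $\Phi'(u)/\Phi(u)$ in the three models, with $q(y)=y/(e^y-1)$.

Let $\kappa_j$ be the index at which $Z_j$ is attained. Given $\omega$, the triples $(s_j,X_j,\kappa_j)$ are independent copies of a triple $(s,X,\kappa)$. Given also $s$, the pair $(X,\kappa)$ has density

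$$
\rho(x+\tau_k)F(x),\qquad\text{where}\quad F(x)=\prod_lH(x+\tau_l).
$$

We write $r=F'/F=\sum_l\rho(\cdot+\tau_l)$.

The variable $X$ is standard Gumbel, and by the Mecke formula $Y=X+\tau_\kappa$ has density $e^yH'(y)$. The explicit forms of $\rho_0$ then show that

$$
Q=1+|Y|+\frac{|\rho'|+|\rho''|+|\dot\rho|+|\dot\rho'|}{\rho}(Y)
$$

has moments of all orders. If $W=0$, then $\Gamma_\kappa=e^{Y-X}$ has a moment of some positive order, and of every positive order in (Ga) and (HR).

For a square integrable $\varphi(\omega,s,X,\kappa)$, put $\bar\varphi=\mathbb E[\varphi\mid\omega,s,X]$ and

$$
\mathcal L\varphi=\varphi(X,\kappa)-\sum_l\int_X^\infty\varphi(x,l)\rho(x+\tau_l)\,dx.
$$

Then $\mathcal L\varphi=\mathcal L\bar\varphi+\varphi-\bar\varphi$. For a continuous distribution function $F$, the map $\bar\varphi\mapsto\bar\varphi(x)-\int_x^\infty\bar\varphi\,dF/F$ is an isometry of $L^2(F)$ into its centred subspace [9], [20]. Hence, given $\omega$, $\mathcal L\varphi$ is centred and has the same second moment as $\varphi$.

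Define $S_m(\varphi)=\sum_j\mathcal L\varphi(s_j,X_j,\kappa_j)$ and the seminorms

$$
\|\varphi\|_Z=\big\|\mathbb E[S_m(\varphi)\mid(s_j),\mathbf Z]\big\|_2,\qquad
\|\varphi\|_R=\big\|\mathbb E[S_m(\varphi)\mid(s_j),\mathbf Z,\mathbf R]\big\|_2.
$$

They satisfy

$$
\|\bar\varphi\|_Z=\|\varphi\|_Z\le\|\varphi\|_R\le\sqrt m\,\|\varphi\|_2.\tag{5.1}
$$

If the functions $\rho(x+\tau_k)$ are perturbed with logarithmic derivative $\varphi(x,k)$, the conditional score of the $m$ triples is $S_m(\varphi)$. We need three perturbations.

- A change of $\sigma$ gives $g=(\dot\rho/\rho)(Y)$.
- A shift of $\tau_k$ gives $h_k=\mathbb I_{\{\kappa=k\}}(\rho'/\rho)(Y)$.
- The dilation $X\mapsto\beta+e^\delta(X-\beta)$ gives, at $\delta=0$, $g_\beta=-1-(X-\beta)(\rho'/\rho)(Y)$.

In each case the derivative of the joint density is bounded by the expression obtained by taking absolute values of all its terms. This bound has integral $2m\mathbb E|\varphi|$, which is continuous along the perturbation. By generalized dominated convergence the densities are differentiable in $L^1$, so the derivative of $\mathbb ET$ is $\mathbb E[TS_m(\varphi)]$ for every bounded statistic $T$. In particular,

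$$
I_m=\|g\|_Z^2,\qquad I_m^R=\|g\|_R^2\le m\,\mathbb Eg^2.\tag{5.2}
$$

Finally, differentiating the formula for $\rho$ gives

$$
\sigma g=-1+(\sigma\dot c_\sigma-c_\sigma-Y)(\rho'/\rho)(Y).\tag{5.3}
$$

### 5.2 Proof of Proposition 1

The upper bound is (5.2). For the lower bounds we fix the sites.

*Step 1: $I_m^R=\mathbb EJ(\mathbf Z)$.* This identity is closely related to the variance formula for Poisson hulls in [18].

Let $\Lambda=d\gamma\otimes\Pr$, $\mathbf x=\mathbf U/\gamma$ and $\varepsilon_j=\sigma\xi_j-c_\sigma$. For a variable $p$ with $\mathbb E[p^2\max_jU_j]<\infty$, define $V_p$ and $\mu_p$ by replacing $\Pr$ with $p\cdot\Pr$. Put

$$
p_B=\frac{\mu_p(B;\mathbf Z)}{\mu(B;\mathbf Z)},\qquad S_p=\sum_{B\in\mathbf R}p_B-V_p(\mathbf Z).
$$

If $p$ is bounded, formula (2.1) for the measure $(1+tp)\cdot\Pr$ gives

$$
\mathbb E\Big[e^{-tV_p(\mathbf Z)}\prod_{B\in\mathbf R}(1+tp_B)\Big]=1
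$$

for small $|t|$. Since $|V_p(\mathbf Z)|\le\|p\|_\infty\sum_jZ_j^{-1}$, we may differentiate twice at zero, which yields $\mathbb ES_p^2=\mathbb E\sum_Bp_B^2$.

The blocks of $\mathbf R$ correspond to the Poisson points that are not dominated by the maximum of the others. The Mecke formula therefore gives

$$
\mathbb ES_p^2=\mathbb EJ_p(\mathbf Z),\qquad
J_p(\mathbf u)=\int_{\mathbf x\not\le\mathbf u}\Big(\frac{\mu_p}{\mu}\big(\{j:x_j>u_j\};\mathbf x\vee\mathbf u\big)\Big)^2d\Lambda.
$$

The ratio in this integral is the $\Lambda$-conditional expectation of $p$ given $\mathbf x\vee\mathbf u$. Thus $\mathbb EJ_p(\mathbf Z)\le m\mathbb E[p^2\max_jU_j]$, and likewise $\mathbb E|S_p|\le2m\mathbb E[|p|\max_jU_j]$. The identity therefore extends to unbounded $p$ by truncation. For $p=\sum_j(\dot H'/H')(\varepsilon_j)$, $S_p$ is the score of $(\mathbf Z,\mathbf R)$ and $J_p=J$.

By Markov's inequality, with probability at least $1/2$, at least half of the $Z_j$ are at most $4$. It remains to prove that $J(\mathbf u)\ge cm$ whenever at least half of the $u_j$ are at most $4$.

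*Step 2: a test function for a pair.* Let $M(x,y)=(x+y)/2$ in (HR). In (Ga) and (Lo), let $M(x,y)=\pm\sigma\log(e^{\pm x/\sigma}+e^{\pm y/\sigma})$, with the upper sign for (Ga). Then $M$ commutes with common shifts, and $M(\varepsilon_1,\varepsilon_2)$ is independent of $\varepsilon_1-\varepsilon_2$.

Put $t(x,y)=\chi_1(x-y)\chi_2(M(x,y))$, where $\chi_1,\chi_2$ are smooth and compactly supported. We take $\chi_1$ even with $\mathbb E\chi_1(\varepsilon_1-\varepsilon_2)=0$. We take $\chi_2\ge0$ nonzero and supported so far to the right that $t=0$ unless $x,y>\log4$. Then

$$
\mathbb E\,t(a+\varepsilon_1,a+\varepsilon_2)=0\quad\text{for every }a.\tag{5.4}
$$

Write $t_{ij}=t(\log x_i,\log x_j)$. For $W=0$, the logarithmic $\sigma$-derivative of the bivariate intensity is an even continuous function $p_0$ of $\log(x_1/x_2)$. If $p_0$ were constant, it would vanish because the margins are fixed. This is impossible, since $V(1,1)$ equals $2^\sigma$, $2-2^{-\sigma}$ or $2\Phi(\sigma/\sqrt2)$. We can thus choose $\chi_1$ with $\mathbb E(\chi_1p_0)(\varepsilon_1-\varepsilon_2)>0$, and then $\int t_{12}\,p\,d\Lambda>0$.

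In general $\int t_{ij}\,p\,d\Lambda$ is a continuous function of $v_{ij}=\operatorname{Var}(W(s_i)-W(s_j))$ alone. It is therefore at least $c$ when $v_{ij}$ is small.

*Step 3: summing over pairs.* Divide $[0,1]^d$ into at most $m/4$ cubes of side $O(m^{-1/d})$. Among the indices with $u_j\le4$, we can form at least $m/8$ disjoint pairs whose two sites share a cube. For these pairs $v_{ij}\le Cm^{-1/2}$. Let $T$ be the sum of the corresponding $t_{ij}$.

Given $(\gamma,W)$, the terms of $T$ are independent. The conditional mean of $t_{ij}$ is $\mathbb E\,t(a+D+\varepsilon_1,a-D+\varepsilon_2)$, where $a\pm D$ are the values of $W-\frac12\operatorname{Var}W-\log\gamma$ at the two sites. It is even in $D$, so by (5.4) and Taylor's formula it is bounded by $CD^2\{1-H(-a-|D|)\}$.

The variable $D$ is Gaussian, with mean and standard deviation $O(\sqrt{v_{ij}})$. Integrating first in $\gamma$ shows that the conditional mean has $L^2(\Lambda)$-norm at most $Cv_{ij}$. Hence

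$$
\int T^2d\Lambda\le Cm+C\Big(\sum v_{ij}\Big)^2\le Cm,\qquad\int Tp\,d\Lambda\ge cm.
$$

The function $T$ depends only on $\mathbf x\vee\mathbf u$ and vanishes for $\mathbf x\le\mathbf u$. The Cauchy–Schwarz inequality gives $J(\mathbf u)\ge cm$. $\blacksquare$

### 5.3 Intermediate lemmas

In Sections 5.3 to 5.7 we take $W=0$, so that $\tau_k=\log\Gamma_k$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\omega$ for the inner product and norm given $\omega$. The first lemma says that a smooth displacement of the Poisson points is almost invisible in the data.

**Lemma 5.** *Let $N\ge2$ and $u_k=(1-\Gamma_k/N)_+$. For $\Gamma_k<N$, let $b_k(\omega)$ be locally absolutely continuous in each point of $(0,N)$ and equivariant under relabelling of these points. Put $\Delta=\sum_{\Gamma_k<N}(|b_k|+|\partial b_k/\partial\tau_k|)$. If $\Delta Q\in L^2$, then*

$$
\Big\|\sum_ku_kb_kh_k\Big\|_R\le\|\Delta\|_2.
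$$

*Consequently, if $\beta(\omega)\in L^4$ is smooth and symmetric in the points, with $|\partial\beta/\partial\tau_k|\le1$, then*

$$
\|\sigma g-g_\beta\|_R\le C(1+\|\beta\|_4)\,m^{1/2-c}.\tag{5.5}
$$

*Proof:* Condition on the number of points in $(0,N)$ and on the points outside. After random relabelling, the inner points are independent and uniform.

Let $T(\mathbf Z,\mathbf R)$ be bounded and $t(\omega)=\mathbb E[T\mid\omega]$. Then $\mathbb E[TS_m(h_k)\mid\omega]=\Gamma_k\,\partial t/\partial\Gamma_k$, and integration by parts gives

$$
\mathbb E\Big[TS_m\Big(\sum_ku_kb_kh_k\Big)\Big]=-\mathbb E\Big[t\sum_{\Gamma_k<N}\frac{\partial(\Gamma_ku_kb_k)}{\partial\Gamma_k}\Big].
$$

There are no boundary terms, because $b_k$ is integrable and $\Gamma_ku_k$ vanishes linearly at both ends. The last sum is bounded by $\Delta$, so the right side is at most $\|T\|_2\|\Delta\|_2$. This proves the first claim.

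By (5.3), $\sigma g-g_\beta=\sum_kb_kh_k$ with $b_k=\sigma\dot c_\sigma-c_\sigma-\beta-\tau_k$. The part $\sum_ku_kb_kh_k$ has seminorm at most $C(1+\|\beta\|_4)N\log N$. The remainder is bounded by $|b_\kappa|Q\min(1,\Gamma_\kappa/N)$, whose $L^2$-norm is at most $C(1+\|\beta\|_4)N^{-c}$ by Hölder's inequality. Use (5.1) and take $N=m^{1/4}$. $\square$

**Lemma 6.** *Let $0\le x_m=o(\ell)$, and let $\hat x$ be the empirical median of the $X_j$. Suppose that a statistic $\hat\delta(\mathbf Z)\in[-\infty,\infty]$ increases by $\delta$ under the dilation $X_j\mapsto x_m+e^\delta(X_j-x_m)$, and that*

$$
\Pr\big(|\hat\delta|\le C_0m^{-1/2},\ |\hat x-x_m|\le C_0\big)\ge c_0e^{-x_m}.
$$

*Then $I_m\ge cme^{-x_m}$ for large $m$.*

*Proof:* Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-C_0,C_0]$. Put $T=\arctan(\sqrt m\,\hat\delta)\,\chi(\hat x-x_m)$.

Markov's inequality gives $\Pr(\hat x\ge x)\le2\Pr(X\ge x)\le2e^{-x}$. Hence $\mathbb ET^2\le Ce^{-x_m}$. Differentiating along the dilation gives

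$$
\mathbb E[TS_m(g_{x_m})]=\sqrt m\;\mathbb E\frac{\chi(\hat x-x_m)}{1+m\hat\delta^2}+O(e^{-x_m})\ge c\sqrt m\,e^{-x_m}.
$$

Thus $\|g_{x_m}\|_Z\ge c\sqrt m\,e^{-x_m/2}$, and (5.5) completes the proof. $\square$

From now on $\eta=1/32$.

**Lemma 7.** *Let $\Omega_m$ be an event and $\delta_m\ge0$ a random variable, both determined by $\omega$. Suppose that, on $\Omega_m$, every $\psi\in L^2(F)$ with*

$$
\|\psi\|_\omega\le1,\qquad|\langle\psi,\bar h_k\rangle|\le m^{-\eta}\quad\text{whenever }\Gamma_k\le m^\eta/2,\tag{5.6}
$$

*satisfies $|\langle\psi,\bar g\rangle|\le\delta_m$. Then $I_m/m$ is at most*

$$
C\{\mathbb E\delta_m^2+\Pr(\Omega_m^c)^{1/2}+m^{-2\eta}\}.\tag{5.7}
$$

*The same bound holds for the mean squared distance in $L^2(F)$ from $\bar g$ to the span of the $\bar h_k$.*

*Proof:* Take $N=m^\eta$ and $\epsilon=m^{-4\eta}$. Put $f_k=u_k\bar h_k$ for the $n$ points below $N$. Let $b$ minimize $\|\bar g-\sum_kb_kf_k\|_\omega^2+\epsilon|b|^2$, and let $\psi=\bar g-\sum_kb_kf_k$. Then

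$$
\|\psi\|_\omega^2+\epsilon|b|^2\le\|\bar g\|_\omega^2,\qquad
\langle\psi,f_k\rangle=\epsilon b_k,\qquad
\|\psi\|_\omega^2\le\langle\psi,\bar g\rangle.
$$

With $a=2m^{-\eta}\|\bar g\|_\omega$, the function $\psi/(\|\psi\|_\omega+a)$ satisfies (5.6). On $\Omega_m$ we obtain $\|\psi\|_\omega^2\le\delta_m(\|\psi\|_\omega+a)$, and so $\|\psi\|_\omega\le\delta_m+a$. Off $\Omega_m$ we use $\|\psi\|_\omega\le\|\bar g\|_\omega$. Thus $\|\psi\|_2^2$ is bounded by (5.7), which proves the last assertion.

We next bound the derivatives of $b=(M+\epsilon)^{-1}y$, where $M_{kl}=\langle f_k,f_l\rangle$ and $y_k=\langle f_k,\bar g\rangle$. Each entry of $M$ or $y$ has the form $\int p_1p_2\,(F/r)\,dx$, where $|p_1|$, $|p_2|$ and their $\tau_i$-derivatives are at most $r\bar Q$. Moreover,

$$
\frac{\partial}{\partial\tau_i}\log(F/r)=\rho(x+\tau_i)-\bar h_i=\mathcal L\bar h_i-2\bar h_i.
$$

By the isometry, the derivative of each entry is at most $CQ_\omega$, where $Q_\omega=\mathbb E[Q^4\mid\omega]$.

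The formula $\partial b=(M+\epsilon)^{-1}(\partial y-(\partial M)b)$ now gives $\Delta\le C\epsilon^{-3/2}n^2Q_\omega^2$. Hence $\|\Delta\|_2\le Cm^{8\eta}=Cm^{1/4}$. By (5.1) and Lemma 5, $\sqrt{I_m}\le\sqrt m\,\|\psi\|_2+Cm^{1/4}$. $\square$

**Lemma 8.** *Let $f$ be holomorphic and bounded by $1$ on $\operatorname{Re}z>0$. Let $z_j>0$, for $j\in\mathcal J\subset\{1,\dots,n\}$, satisfy $|f(z_j)|\le\epsilon$ and*

$$
\frac{z_i+z_j}{|z_i-z_j|}\le\frac{an}{|i-j|}\qquad(i\ne j),
$$

*where $a\ge1$. Then, for $\operatorname{Re}z>0$ and $|z|\le\min_jz_j$,*

$$
|f(z)|\le\exp\Big(-\tfrac12\operatorname{Re}z\sum_jz_j^{-1}\Big)+2\epsilon(6a)^n.
$$

*Proof:* Let $\mathcal B(z)=\prod_j(z_j-z)/(z_j+z)$, and let $\mathcal B_j$ be the same product without its $j$th factor. The function $f_0=\sum_jf(z_j)\mathcal B_j/\mathcal B_j(z_j)$ agrees with $f$ at the $z_j$, and

$$
|f_0|\le\epsilon\sum_{j=1}^n\frac{(an)^{n-1}}{(j-1)!\,(n-j)!}\le\epsilon(6a)^n.
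$$

By the maximum principle, $|f-f_0|\le\{1+\epsilon(6a)^n\}|\mathcal B|$. Finally,

$$
|\mathcal B(z)|^2=\prod_j\Big(1-\frac{4z_j\operatorname{Re}z}{|z+z_j|^2}\Big)
$$

and $|z+z_j|\le2z_j$. $\square$

### 5.4 Proof of Theorem 2(i)

Given $\omega$, the variables $G_j=(X_j+c_\sigma)/\sigma-\log\sum_k\Gamma_k^{-1/\sigma}$ are independent standard Gumbel. Take

$$
\beta=-c_\sigma+\sigma(\gamma_E-1)+\sigma\log\sum_k\Gamma_k^{-1/\sigma}.
$$

The sum is a positive stable variable, so $\beta\in L^4$ and (5.5) applies.

Since $\rho'/\rho=-1/\sigma$, we have $g_\beta=G-\gamma_E$. Therefore $S_m(g_\beta)=\sum_jf(G_j)$, where

$$
f(x)=x-\gamma_E-(x+1-\gamma_E)e^{-x}.
$$

By the isometry, this sum has variance $m\pi^2/6$. Also $\mathbb Ef'(G)=1+\mathbb E[(G-\gamma_E)e^{-G}]=0$.

Let $D=m^{-1}\sum_jG_j-\gamma_E$. Taylor's formula gives

$$
\Big|\sum_jf(G_j-D)-\sum_jf(G_j)\Big|\le|D|\,\Big|\sum_jf'(G_j)\Big|+CD^2e^{2|D|}\sum_j(1+|G_j|)e^{-G_j},
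$$

which is bounded in $L^2$ as $m\to\infty$. The variables $G_j-D$ are functions of $\mathbf Z$. Thus $\|g_\beta\|_Z$ and $\|g_\beta\|_R$ both equal $(m\pi^2/6)^{1/2}+O(1)$, and (5.5) gives the result. $\blacksquare$

### 5.5 Proof of the lower bounds in Theorem 2(ii) and (iii)

For constants $0<a<a'$, let

$$
\mathcal A_m=\{a\le e^{x_m}\Gamma_1\le a',\ \ \Gamma_k\ge k/2\text{ for all }k\ge2\}.
$$

The event $\{\Gamma_k-\Gamma_1\ge k/2\text{ for all }k\ge2\}$ has positive probability and is independent of $\Gamma_1$. Hence $\Pr(\mathcal A_m)\ge ce^{-x_m}$. We verify the hypothesis of Lemma 6 on $\mathcal A_m$.

**The Hüsler–Reiss model.** Take $a=1/e$, $a'=1$ and $x_m=\sigma\sqrt\ell+C_1$. On $\mathcal A_m$, for $x\ge\sigma\sqrt\ell$,

$$
|F(x)-H(x+\tau_1)|\le\sum_{k\ge2}\big\{1-\Phi\big(\sqrt\ell+\sigma^{-1}\log(k/2)\big)\big\}\le Cm^{-1/2}.
$$

Choose $C_1$ so that the lower quartile of $H(\cdot+\tau_1)$ exceeds $\sigma\sqrt\ell+1$. With conditional probability at least $1/2$, the three empirical quartiles are then within $Cm^{-1/2}$ of those of $H(\cdot+\tau_1)$.

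Let $\hat\delta$ be the logarithm of the ratio of the empirical interquartile range to that of $H$. Lemma 6 gives $I_m\ge cme^{-\sigma\sqrt\ell}$.

**The Galambos model.** Put $\alpha=1/\sigma$. Let $\mathcal K_m$ be the set of sequences $\lambda$ with $1\le\lambda_1\le2$ and $\lambda_k\ge4Kk^\alpha$ for $k\ge2$. With $n=\lfloor\ell\rfloor$ we have $K\ge n^{1-\alpha}$, so $\lambda_k\ge4n(k/n)^\alpha$ for $k\ge2$. For large $m$, it follows that

$$
\sum_{k\le n}\lambda_k^{-1}\le2,\qquad\sum_{k>n}e^{-\lambda_k/2}\le1/m.\tag{5.8}
$$

Write $F_\lambda(v)=\prod_k(1-e^{-\lambda_kv})$. For distribution functions on $(0,\infty)$, put $F^{[\delta]}(v)=F(v^{e^\delta})$ and

$$
\mathsf d(F_1,F_2)=\sup_v|(1-F_1(v))^{3/4}-(1-F_2(v))^{3/4}|.
$$

**Lemma 9.** *For large $m$, all $\lambda,\lambda'\in\mathcal K_m$ and all real $\delta$,*

$$
\mathsf d(F_\lambda,F_{\lambda'}^{[\delta]})+1/m\ge c\min(|\delta|,1).
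$$

*Proof:* The distance is invariant under a common power transformation, so we may assume $\delta>0$. Suppose that the claim fails along sequences $m_i,\lambda^i,\lambda'^i,\delta_i$, so that the left side is $o(\min(\delta_i,1))$. Passing to a subsequence, $\lambda^i\to\lambda$ and $\lambda'^i\to\lambda'$ coordinatewise in $[1,\infty]$, and $\delta_i\to\delta\in[0,\infty]$.

Evaluating at $v=2$ excludes $\delta=\infty$. Then $F_\lambda=F_{\lambda'}^{[\delta]}$. Since $-\log(1-F_\lambda(v))\sim\lambda_1v$ as $v\to\infty$, we get $\delta=0$.

Let $\Psi_\lambda=-\log F_\lambda$. On $v\ge1$, this function and its first two derivatives are $O(e^{-v})$, uniformly over the classes $\mathcal K_m$. Consequently

$$
|\Psi_{\lambda^i}(v)-\Psi_{\lambda'^i}(v^{e^{\delta_i}})|\le o(\delta_i)\,e^{-v/4},\qquad v\ge1.
$$

Taylor's formula in $\delta$ now gives

$$
\frac{\Psi_{\lambda^i}-\Psi_{\lambda'^i}}{\delta_i}\longrightarrow D,\qquad D(v)=v\log v\;\Psi'_{\lambda'}(v),\tag{5.9}
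$$

in the norm $\sup_{v\ge1}e^{v/4}|\cdot|$. By (5.8), this remains true when the terms with $k>n$ are dropped on the left.

Let $\operatorname{Mob}$ be the Möbius function. The operator $\mathcal MD(v)=\sum_{j\ge1}\operatorname{Mob}(j)D(jv)/j$ is bounded for this norm, and it maps $-\log(1-e^{-\lambda v})$ to $e^{-\lambda v}$. Applying it to (5.9), we find finite exponential sums $E_i\to\mathcal MD$. Their exponents are among the $\lambda_k^i,\lambda_k'^i$ with $k\le n$.

Let $\mathcal B_i$ be the Blaschke product of the right half-plane with these $2n$ zeros, and put

$$
G_i(z)=\int_0^\infty E_i(1+v)e^{zv}\,dv,\qquad G(z)=\int_0^\infty\mathcal MD(1+v)e^{zv}\,dv.
$$

The function $G_i$ extends to a rational function. The product $G_i\mathcal B_i$ has no pole in $\operatorname{Re}z\ge0$, vanishes at infinity, and is bounded on the imaginary axis uniformly in $i$. It is therefore uniformly bounded on the half-plane. By (5.8), $\mathcal B_i(1/2)\ge c$.

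By Montel's theorem, along a subsequence $\mathcal B_i$ and $G_i\mathcal B_i$ converge to holomorphic functions, the first of which is not identically zero. Since $G_i\to G$ for $0<\operatorname{Re}z<1/4$, the function $G$ extends meromorphically to $\operatorname{Re}z>0$.

On the other hand, $\mathcal MD(v)\sim-\lambda_1'v\log v\,e^{-\lambda_1'v}$ as $v\to\infty$. Hence

$$
G(z)\sim-C(\lambda_1'-z)^{-2}\log\frac1{\lambda_1'-z}\qquad\text{as }z\uparrow\lambda_1'.
$$

No meromorphic function behaves in this way. $\square$

Take $x_m=\sigma\log(C_1K)$ and $v_j=e^{(X_j-x_m)/\sigma}$. Given $\omega$, the $v_j$ are a sample from $F_\lambda$, with $\lambda_k=C_1K(e^{c_\sigma}\Gamma_k)^\alpha$. For $a=e^{-c_\sigma}$, $a'=2^\sigma a$ and $C_1$ large, we have $\lambda\in\mathcal K_m$ on $\mathcal A_m$.

Let $\hat F$ be the empirical distribution function of the $v_j$. Then

$$
\mathsf d(\hat F,F_\lambda)\le\sup_v\frac{|\hat F(v)-F_\lambda(v)|}{(1-F_\lambda(v))^{1/4}}.
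$$

The right side is distribution free and of order $m^{-1/2}$ in probability [23]. Choose $C_2$ so that it is less than $C_2m^{-1/2}$ with probability at least $3/4$, and define

$$
\hat\delta=\inf\Big\{\delta:\inf_{\lambda'\in\mathcal K_m}\mathsf d(\hat F^{[\delta]},F_{\lambda'})<C_2m^{-1/2}\Big\}.
$$

This statistic has the equivariance required in Lemma 6. On $\mathcal A_m$, with conditional probability at least $3/4$, the set in braces contains $0$. By Lemma 9 and the triangle inequality, it then lies in $[-Cm^{-1/2},Cm^{-1/2}]$.

Finally, $F_\lambda(v)\le1-e^{-2v}$ for all $v$, and $1-F_\lambda(v)\le Ce^{-v}$. So $|\hat x-x_m|\le C$ with conditional probability tending to one. Lemma 6 gives $I_m\ge cmK^{-\sigma}$. $\blacksquare$

### 5.6 Proof of the upper bound in Theorem 2(ii)

For $\sigma<1$, $K$ is bounded and (5.2) suffices. Let $\sigma\ge1$. Put $\alpha=1/\sigma$, $v=e^{(x+c_\sigma)/\sigma}$, $\lambda_k=\Gamma_k^\alpha$, $q_1(y)=yq'(y)$ and $\tilde q(y)=q(y)+q_1(y)\log y$. By (5.3),

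$$
\sigma^2r\bar h_k=q_1(\lambda_kv),\qquad\sigma^2r\bar g=\sum_k(\dot c_\sigma q_1-\tilde q)(\lambda_kv).
$$

Let $\psi$ satisfy (5.6), and put $A(\lambda)=\int\psi\,q_1(\lambda v)F\,dx$. Then $A(\lambda_k)=\sigma^2\langle\psi,\bar h_k\rangle$.

*Step 1: a priori bounds.* Let $y=\lambda_kv$. We have $F\le(1-e^{-y})^k$ and $\sigma r\ge q(y)$, so $F/r\le\sigma\min(y,y^k)e^y$. For $u=\operatorname{Re}z>0$, we also have

$$
|q_1(z)|\le C(|z|/u)^2(1+u)^2e^{-u}.
$$

The Cauchy–Schwarz inequality gives $|A(\lambda)|^2\le\int|q_1(\lambda v)|^2(F/r)\,dx$. It follows that $t\mapsto A(t\lambda_k)$ is holomorphic for $\operatorname{Re}t>2/3$, with

$$
|A(t\lambda_k)|\le C|t|^2(\operatorname{Re}t)^{-5/2},\tag{5.10}
$$

where $C$ does not depend on $k$. For real $t\ge1$, the same computation gives

$$
|A(t\lambda_k)|\le C_kt^{-k/2}.\tag{5.11}
$$

*Step 2: $A$ is small.* Let $n=\lfloor c_0\ell\rfloor$, with $c_0$ so small that $(36\sigma)^n\le m^{\eta/2}$. Let $\mathcal J$ be the set of integers $j\in[\sqrt\ell,n]$ such that $[2j,2j+1]$ contains a Poisson point, and choose one such point $\gamma_j$. Fix a large integer $p$ and put

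$$
\Omega_m=\Big\{\Gamma_p\le\ell^{1/4},\ \ \sum_{j\in\mathcal J}j^{-\alpha}\ge c_1K\Big\}.
$$

Since $\alpha\le1$, we have $\sum_{\sqrt\ell\le j\le n}j^{-\alpha}\asymp K$. For small $c_1$, Hoeffding's inequality shows that $\Pr(\Omega_m^c)$ decreases faster than any power of $\ell$.

On $\Omega_m$, fix $k$ and $t\ge1$ with $t\lambda_k\le\ell^{\alpha/2}$. Apply Lemma 8 to

$$
f(z)=\frac{A((z+2/3)\lambda_k)}{C(z+2/3)^2},\qquad z_j=\frac{\gamma_j^\alpha}{\lambda_k}-\frac23.
$$

The separation condition holds with $a=6\sigma$, by the mean value theorem. Also $\sum_jz_j^{-1}\ge c\lambda_kK$. We obtain

$$
|A(t\lambda_k)|\le Ct^2(e^{-c\lambda_kK}+m^{-\eta/2}).
$$

By (5.10), $|A(t\lambda_k)|\le Ct^{-1/2}$ as well. The geometric mean of these two bounds, with weights $1/5$ and $4/5$, does not involve $t$.

For $\lambda>\ell^{\alpha/2}$, (5.11) with $k=p$ gives $|A(\lambda)|\le C\ell^{-\alpha p/8}$. Therefore, for every $k$,

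$$
\sup_{\lambda\ge\lambda_k}|A(\lambda)|\le C\epsilon_k,\qquad\epsilon_k=e^{-c\lambda_kK}+\ell^{-\alpha p/8}.\tag{5.12}
$$

*Step 3: the score as a combination of shifts.* Dirichlet's integral reads

$$
\log y+\gamma_E=\int_0^\infty\Big(\frac1{1+u}-e^{-uy}\Big)\frac{du}u.
$$

Apply it at $jy$ to each term of $q(y)=\sum_{j\ge1}ye^{-jy}$. Use also $\log j=\sum_{i\mid j}\Lambda_0(i)$, where $\Lambda_0$ is the von Mangoldt function. This gives

$$
q(y)\log y=-\gamma_Eq(y)+\int_1^\infty\frac{q(y)-q(ty)}{t(t-1)}\,dt-\sum_{i\ge2}\frac{\Lambda_0(i)}iq(iy).
$$

Applying $y\,d/dy$ and integrating against $\psi F$, we find

$$
\int\psi\,\tilde q(\lambda_kv)F\,dx=-\gamma_EA(\lambda_k)+\int_1^\infty\frac{A(\lambda_k)-A(t\lambda_k)}{t(t-1)}\,dt-\sum_{i\ge2}\frac{\Lambda_0(i)}iA(i\lambda_k).
$$

The interchanges are justified by Step 1 and Cauchy's estimate. Indeed, for $t\ge1$ the map $t\mapsto q_1(t\lambda_kv)$ is Lipschitz and $O(t^{-1/2})$ in $L^2((F/r)dx)$, uniformly in $k$.

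Combining these two properties with (5.12) gives

$$
|A(\lambda_k)-A(t\lambda_k)|\le C\sqrt{\epsilon_k(t-1)},\qquad|A(i\lambda_k)|\le C\sqrt{\epsilon_k}\,i^{-1/4}.
$$

Since $\Lambda_0(i)\le\log i$, the $k$th term of $\langle\psi,\bar g\rangle$ is at most $C\sqrt{\epsilon_k}$. Lemma 7 thus applies with

$$
\delta_m=C\sum_{\Gamma_k\le\ell}\sqrt{\epsilon_k}+\|g\,\mathbb I_{\{\Gamma_\kappa>\ell\}}\|_\omega.
$$

The Poisson sum $\sum_k\exp(-cK\Gamma_k^\alpha)$ has mean and variance of order $K^{-\sigma}$. The other terms contribute $O(\ell^{2-\alpha p/8}+\ell^{-p})$ to $\mathbb E\delta_m^2$. As $K\le\ell$, a large $p$ gives $I_m\le CmK^{-\sigma}$. With Section 5.5 and Proposition 1, this proves (ii). $\blacksquare$

### 5.7 Proof of the upper bound in Theorem 2(iii)

We use the variable $\tilde X=(X+c_\sigma+\tau_1)/\sigma$ and put $t_k=(\tau_k-\tau_1)/\sigma\ge0$. On this scale $F(x)=\prod_k\Phi(x+t_k)$ and $r(x)=\sum_k\rho_0(x+t_k)$. With $\vartheta(y)=(\sigma-y)\rho_0(y)$, formula (5.3) gives

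$$
\sigma r\bar h_k=\rho_0'(x+t_k),\qquad\sigma r\bar g=\sum_k\vartheta'(x+t_k).
$$

Let $L=(\eta\ell/3)^{1/2}$ and $n=\lfloor c_0L^2\rfloor$, where $c_0=1/(10\log72)$. Put $\theta=c_0/14$. Let $\Omega_m$ be the event on which

- $e^{-\sigma\theta L/2}\le\Gamma_1\le L$;
- at least $L^3$ of the $t_k$ lie in $[0,\theta L]$;
- each interval $L+\frac L{2n}[2j-1,2j]$, $1\le j\le n$, contains some $t_k$.

We choose one point in each of these intervals and call it a node. Given $\Gamma_1$, the $t_k$ with $k\ge2$ form a Poisson process with intensity $\sigma\Gamma_1e^{\sigma t}$. Hence $\Pr(\Omega_m^c)\le Ce^{-cL}$. On $\Omega_m$, the nodes satisfy $\Gamma_k\le Le^{2\sigma L}\le m^\eta/2$.

*Step 1: an entire function that is small at the nodes.* Let $\psi$ satisfy (5.6) and put $w=\psi F\,\mathbb I_{\{x>-\theta L\}}$. Since $r\ge\rho_0\ge ce^{-x_+^2/2}$, we have $\int w^2e^{-x_+^2/2}dx\le C$. Define

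$$
G(t)=\int w(x)(x+t)e^{-x^2/2-xt}\,dx=-\sqrt{2\pi}\,e^{t^2/2}\int w(x)\Phi''(x+t)\,dx.
$$

This function is entire. The Cauchy–Schwarz inequality gives $|G(iy)|\le C(1+|y|)$ for real $y$, and

$$
|G(t)|\le C(1+|t|)e^{\theta L(\operatorname{Re}t+1)},\qquad\operatorname{Re}t\ge-1.
$$

Let $t=t_k$ be a node. We have $|\rho_0'|\le1$ and $F(-\theta L)\le2^{-L^3}$, and $r\ge\rho_0(0)$ on the negative axis. Hence (5.6) gives

$$
\Big|\int w(x)\rho_0'(x+t)\,dx\Big|\le C(m^{-\eta}+2^{-L^3/2})\le Ce^{-3L^2}.
$$

For $y\ge0$ we have $|\rho_0'(y)-\Phi''(y)|\le Ce^{-y^2}$. Replacing $\rho_0'$ by $\Phi''$ in the last integral therefore changes it by at most $Ce^{-(t-\theta L)^2}\le Ce^{-0.8t^2}$. As $L\le t\le2L$, we conclude that $|G(t)|\le Ce^{-0.3L^2}$ at the nodes.

*Step 2: $G$ is small on the imaginary axis.* Apply Lemma 8 to

$$
f(z)=\frac{e^{-\theta Lz}G(z-1)}{C(1+z)},
$$

with $z_j$ equal to one plus the $j$th node. We may take $a=12$. Also $72^n\le e^{L^2/10}$ and $\sum_jz_j^{-1}\ge n/(3L)$. At $z=1+iy$ with $|y|\le L/2$, we get $|f(z)|\le Ce^{-c_0L/7}$. That is,

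$$
|G(iy)|\le C(1+|y|)e^{-\theta L},\qquad|y|\le L/2.\tag{5.13}
$$

*Step 3: Fourier inversion.* Let $x_1=\sqrt{c_1L}$, with $c_1$ small, and let

$$
\chi(x)=\Phi(2(x+x_1))-\Phi(2(x-x_1)).
$$

This function is entire, and $|\chi(z)|\le C\exp\{-2(|\operatorname{Re}z|-x_1)_+^2\}$ for $|\operatorname{Im}z|\le1$.

Uniformly in that strip, $\Phi(z)\to1$ as $\operatorname{Re}z\to+\infty$ and $\Phi(z)\sim-\Phi'(z)/z$ as $\operatorname{Re}z\to-\infty$. Hence there is $b\in(0,1]$ such that $\vartheta$ is holomorphic for $|\operatorname{Im}z|\le b$. In this strip $|\vartheta(z+t)|\le C(1+|z|)^2$, uniformly in $t\ge0$.

Write $e^{x^2/2}\chi(x)\vartheta(x+t_k)=\int p_k(y)e^{-ixy}\,dy$. Shifting the contour in the Fourier integral gives $|p_k(y)|\le Ce^{Cx_1^2-b|y|}$. Therefore, by (5.13) and the bound on $G(iy)$ in Step 1,

$$
\Big|\int w\,\{\chi\,\vartheta(\cdot+t_k)\}'\,dx\Big|=\Big|\int p_k(y)G(iy)\,dy\Big|\le Ce^{Cx_1^2}(e^{-\theta L}+Le^{-bL/2}).
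$$

If $c_1$ is small enough, this is at most $Ce^{-c_2L}$ for some $c_2>0$.

We sum this bound over $k\le k_0=\lceil e^{c_2L/2}\rceil$. We have $|1-\chi|+|\chi'|\le Ce^{-x_1^2/2}$ for $|x|\le x_1/2$, and $x_1/2<\theta L$ for large $m$. The Cauchy–Schwarz inequality for the remaining terms gives

$$
|\langle\psi,\bar g\rangle|\le\delta_m:=Ce^{-c_2L/2}+C\Big\|Q\big(\mathbb I_{\{\kappa>k_0\}}+\mathbb I_{\{|\tilde X|>x_1/2\}}+e^{-x_1^2/2}\big)\Big\|_\omega.
$$

Now $\Pr(\kappa>k_0)\le\Pr(\Gamma_\kappa>k_0/2)+\Pr(\Gamma_{k_0}\le k_0/2)\le Ce^{-cL}$. Also $\Pr(\tilde X<-u)\le\Phi(-u)$, and $\tilde X\le(Y+c_\sigma)/\sigma$, which is $\mathcal N(\sigma,1)$. Thus $\mathbb E\delta_m^2\le Ce^{-cL}$.

Lemma 7 gives $I_m\le Cme^{-c\sqrt\ell}$. With Section 5.5 and Proposition 1, this proves (iii). $\blacksquare$

### 5.8 Proofs of Theorem 3 and Corollary 4

Let $m\to\infty$ in the last assertion of Lemma 7, using Sections 5.6 and 5.7. For $W=0$, it shows that $\bar g$ lies almost surely in the closed span of the $\bar h_k$ in $L^2(F)$. Since the points $e^{\tau_k(s)}$ form a unit rate Poisson process, the same is true for general $W$ and almost every $(\omega,s)$.

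Expand $W_k=\sum_{i\ge1}N_{ki}e_i$, where the $N_{ki}$ are independent standard normal variables and the $e_i$ are bounded functions. Put $e_0=1$.

Let $a$ be a smooth function of finitely many of the $\Gamma_l$ and $N_{li}$. We require that its variables include $\Gamma_1,\dots,\Gamma_{k+1}$ and, if $i\ge1$, $N_{ki}$. We also require that it has compact support inside $\{0<\Gamma_1<\Gamma_2<\cdots\}$.

Given the other latent variables, $\Gamma_k$ is uniform between its neighbours and $N_{ki}$ is standard normal. Integration by parts in $\Gamma_k$ (for $i=0$) or in $N_{ki}$ (for $i\ge1$) gives

$$
\mathbb E[TS_m(a\,e_ih_k)]=\mathbb E[Ta^*]
$$

for every bounded function $T$ of the sites and $\mathbf Z$, where $a^*(\omega)$ is bounded and does not depend on $m$. Hence $\|a\,e_i\bar h_k\|_Z=O(1)$.

Let $\mathcal H$ be the closed span of all the functions $a\,e_i\bar h_k$ in $L^2(\omega,s,X)$. By (5.1), $\|\varphi\|_Z=o(\sqrt m)$ for every $\varphi\in\mathcal H$. It remains to show that $\bar g\in\mathcal H$.

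Let $\psi$ be orthogonal to $\mathcal H$ and put $A_k(\omega,s)=\mathbb E[\psi\bar h_k\mid\omega,s]$. Since $a$ is arbitrary, $\int A_ke_i\,d\nu=0$ almost surely, for all $i\ge0$. The signed measure $\varrho=A_k\,\nu$ thus has total mass zero, and

$$
\operatorname{Var}\int W\,d\varrho=\sum_{i\ge1}\Big(\int e_i\,d\varrho\Big)^2=0.
$$

By $C1$, $A_k=0$ almost everywhere, for every $k$. By the first paragraph, $\psi$ is then orthogonal to $\bar g$. Hence $\bar g\in\mathcal H$ and $I_m=o(m)$. Proposition 1 gives the second assertion of Theorem 3.

For Corollary 4, let $\pi_0$ be a smooth prior density, supported in the interior of $\Theta$, with finite Fisher information $I(\pi_0)$. The van Trees inequality [10] gives

$$
\sup_{\sigma\in\Theta}\mathbb E_\sigma(\hat\sigma_m-\sigma)^2\ge\Big(n\int I_m(\sigma)\pi_0(\sigma)\,d\sigma+I(\pi_0)\Big)^{-1}.
$$

By (5.2), $I_m/m$ is uniformly bounded on $\Theta$. By Theorems 2 and 3, it tends to zero pointwise. Dominated convergence completes the proof. $\blacksquare$
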